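# CONVEXITY AND THE COMPLEXITY OF OPTIMAL POSITIVE DEFINITE UPDATES FOR SPARSE HESSIAN MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fletcher obtained a sparse positive definite form of the BFGS update by minimizing the Byrd–Nocedal measure of change, and found that the same approach does not go through for the DFP update. This paper determines which measures can be used. The measures considered are sums $\sum\varphi(\lambda_i)$ over the eigenvalues of the new Hessian approximation relative to the old one, where $\varphi$ is a smooth unimodal barrier function with a nondegenerate minimum at 1. If $\varphi$ is convex and can be evaluated in polynomial time, the update can be approximated in polynomial time under the usual conditions for its existence. For every nonconvex $\varphi$ the problem is strongly NP-hard. This holds even if the pattern has no fill-in, the current approximation is the identity, and the data come from a quadratic whose Hessian is within any prescribed spectral distance of the identity. It follows that Fletcher's measure lies exactly on the boundary of tractability in the family of power measures. For the DFP measure, a second construction shows that computing the update to high accuracy is NP-hard even for tridiagonal matrices.

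**Key words.** sparse matrix update, positive definite matrix, DFP formula, measure function, NP-hardness

**AMS subject classifications.** 65K, 68Q, 90C

## 1. Background and introduction

A quasi-Newton method for minimizing $f(x)$, $x\in\mathbb R^n$, keeps a positive definite approximation $B^{(k)}$ to the Hessian, with inverse $H^{(k)}$. After a step $\delta$ that changes the gradient by $\gamma$, this matrix is replaced by a matrix $B$ satisfying

$$B=B^T>0,\qquad B\delta=\gamma,\qquad B_{ij}=0\quad\forall\,(i,j)\in\mathcal S. \tag{1.1}$$

Here $\mathcal S$ is the symmetric set of off-diagonal positions at which the Hessian is known to vanish. Toint [16] shows that (1.1) can be satisfied if

$$\text{the pattern is irreducible},\qquad \delta^T\gamma>0,\qquad \delta_i\ne0\ \text{ for all } i. \tag{1.2}$$

The last condition cannot be dropped (Sorensen [14]). Every instance in this paper satisfies (1.2), so existence is never the source of difficulty.

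Among the matrices (1.1), one looks for the nearest to $B^{(k)}$. Let $\psi(A)=\operatorname{trace}A-\ln\det A$ be the function of Byrd and Nocedal [4]. In the dense case, minimizing $\psi(H^{(k)}B)$ gives the BFGS formula and minimizing $\psi(B^{(k)}B^{-1})$ gives the DFP formula (Fletcher [7]). In [8] Fletcher solves the first problem for patterns whose $LDL^T$ factors have no fill-in, and implements the update for tridiagonal matrices. He also writes down the sparse DFP problem [8, (2.9)–(2.12)], but finds no way to solve its optimality conditions. This raises the question of whether the obstacle is real, and more generally of which measures can take the place of $\psi$.

**DEFINITION.** A *measure function* is a function $\varphi\in C^\infty(0,\infty)$ such that

$$\varphi(1)=0,\qquad \varphi''(1)=1,\qquad (t-1)\varphi'(t)>0\ \ (t\neq1),\qquad \varphi(t)\to\infty\ \ (t\to0\text{ or }\infty).$$

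For a matrix with positive eigenvalues we write $\Phi(A)=\sum_i\varphi(\lambda_i(A))$. The *update problem* is

$$\text{minimize}\quad\Phi(H^{(k)}B)\quad\text{subject to (1.1)}. \tag{1.3}$$

Its level sets are compact, so it has a solution whenever it is feasible. An *$\varepsilon$-solution* is a rational feasible matrix whose objective value is within $\varepsilon$ of the minimum. In statements about complexity, $\varphi$ is fixed and the pattern, $B^{(k)}$, $\delta$, $\gamma$ and $\varepsilon$ form the rational input.

The basic examples are the power measures

$$\varphi_p(t)=\frac{t^p-1-p\ln t}{p^2}\quad(p\ne0),\qquad \varphi_0(t)=\tfrac12(\ln t)^2. \tag{1.4}$$

The value $p=1$ gives Fletcher's update and $p=-1$ gives his sparse DFP problem. The value $p=0$ gives the nearest matrix in the affine invariant Riemannian distance.

The main result of this paper is that convexity of $\varphi$ decides whether (1.3) is tractable. That convexity is sufficient is a routine matter. The substance lies in the converse: *any* failure of convexity, however slight and however far from $t=1$, makes the problem strongly NP-hard. This happens for patterns without fill-in, on the first iteration from $B^{(1)}=I$, and for a quadratic whose Hessian is as close to $I$ as one cares to specify.

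Earlier work has concentrated on finding updates that can be computed. Toint treats the Frobenius norm [15] and certain weighted norms [17]. Yamashita [18] combines a dense update with positive definite matrix completion, and gives up the exact equation $B\delta=\gamma$. Further variational descriptions are due to Güler, Gürtuna and Shevchenko [11] and to Kanamori and Ohara [12]. The DFP objective also occurs as the negative log-likelihood in Gaussian models with a linearly constrained covariance matrix, where it is known to have several local minima [5], [19]. I am not aware of a previous hardness result for (1.3).

The closest hardness results concern separable concave penalties in regression; see Chen et al. [6] and the references there. In that setting an arbitrary data matrix is available to encode a combinatorial problem, and the penalty acts directly on the unknowns. Here $\varphi$ acts on eigenvalues, and when $B^{(k)}=I$ the only data are a pattern and two vectors. Three general ideas are borrowed. These are the use of a function with two minima as a binary variable, the correspondence between cuts and Ising energies (e.g., [1]), and the creation of an interaction by second order perturbation through an auxiliary variable (e.g., [13]).

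Section 2 gives two lemmas on submatrices and deals with convex measures. In §3 it is shown that every nonconvex measure has an arrowhead instance with two essentially different solutions. Copies of this instance are coupled in §4 to prove the main result. Section 5 treats the tridiagonal DFP problem, and §6 discusses the scope of the results.

## 2. Submatrices and convex measures

The first lemma replaces the inequalities that convexity would otherwise provide.

**LEMMA 2.1.** *Let $g\ge0$ be defined on an interval containing 1 and the spectrum of the symmetric matrix $B$. Let $g$ be nonincreasing to the left of 1 and nondecreasing to the right. If $A=U^TBU$ with $U^TU=I$, then $\operatorname{trace}g(B)\ge\operatorname{trace}g(A)$.*

*Proof.* Let the orders of $A$ and $B$ be $r$ and $n$. With eigenvalues in increasing order, interlacing gives $\lambda_i(B)\le\lambda_i(A)\le\lambda_{i+n-r}(B)$. Assign $\lambda_i(A)$ to $\lambda_i(B)$ if $\lambda_i(A)\le1$, and to $\lambda_{i+n-r}(B)$ otherwise. No index of $B$ is used twice, and the assignment never decreases $g$. □

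One consequence is that sparsity is responsible for all the difficulty below. In the dense case we may change variables so that $B^{(k)}=I$. Compress a feasible $B$ to $\operatorname{span}\{\delta,\gamma\}$ and extend it by the identity on the orthogonal complement. The result is feasible and no worse, and it has at most one free parameter.

Next let $q(s)=\Phi(D+sX)$, with $D$ and $X$ symmetric. Express $X$ in an eigenbasis of $D+sX$ and denote divided differences by square brackets. The Daleckii–Krein formulae [3, Chap. V] give

$$q'=\sum_i\varphi'(\lambda_i)X_{ii},\qquad q''=\sum_{i,j}\varphi'[\lambda_i,\lambda_j]X_{ij}^2,\qquad q'''=2\sum_{i,j,l}\varphi'[\lambda_i,\lambda_j,\lambda_l]X_{ij}X_{jl}X_{li}. \tag{2.1}$$

If the spectrum lies in a fixed compact subinterval of $(0,\infty)$, then $q''=O(\|X\|_F^2)$ and $q'''=O(\|X\|_F^3)$, with constants independent of the dimension. We also need the smooth positive function

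$$\chi(t)=\frac{\varphi'(t)}{t-1},\qquad\chi(1)=1.$$

**LEMMA 2.2.** *Let $J\subset(0,\infty)$ be a compact interval containing 1. Let*

$$B=\begin{bmatrix}A&E\\E^T&Z\end{bmatrix}$$

*have its spectrum in $J$, and put $X=B-\operatorname{diag}(A,I)$. Then*

$$\Phi(B)-\Phi(A)\ge c\|X\|_F^2, \tag{2.2}$$

$$\Phi(B)-\Phi(A)=\operatorname{trace}(E^T\chi(A)E)+\tfrac12\|Z-I\|_F^2+O(\|X\|_F^3), \tag{2.3}$$

*where $c>0$ and the implied constant depend only on $\varphi$ and $J$.*

*Proof.* Take $c=\frac12\min_J\chi$. The function $\varphi(t)-c(t-1)^2$ has derivative $(\chi(t)-2c)(t-1)$, so Lemma 2.1 applies to it on $J$. Since $\|B-I\|_F^2-\|A-I\|_F^2=\|X\|_F^2$, this gives (2.2).

For (2.3), take $D=\operatorname{diag}(A,I)$ in (2.1). The spectrum of $D+sX$ lies in $J$ for $0\le s\le1$. Also $q'(0)=0$, and $\frac12q''(0)$ is the displayed quadratic expression because $\varphi'[t,1]=\chi(t)$. □

We say that $\varphi$ can be evaluated in polynomial time if, for rational $t$, the value $\varphi(t)$ can be found to within $2^{-j}$ in time polynomial in $j$ and the length of $t$.

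**THEOREM 2.1.** *Let $\varphi$ be a convex measure function that can be evaluated in polynomial time. Under (1.2), an $\varepsilon$-solution of (1.3) can be found in time polynomial in the length of the data and $\log(1/\varepsilon)$.*

*Proof.* The objective $F(B)=\Phi(H^{(k)1/2}BH^{(k)1/2})$ is convex by (2.1). As in [16], the linear constraints are solved by

$$B(w)=\operatorname{diag}(\gamma_i/\delta_i)+\sum w_{ij}z_{ij}z_{ij}^T,\qquad z_{ij}=e_i/\delta_i-e_j/\delta_j,$$

where the sum is over $i<j$ with $(i,j)\notin\mathcal S$. The matrix $\sum z_{ij}z_{ij}^T$ has null space $\operatorname{span}\{\delta\}$, and $\delta^TB(w)\delta=\delta^T\gamma>0$. By taking a Schur complement, we see that a common value $w_{ij}=2^{\rm poly}$ gives a positive definite matrix $G$. The evaluation hypothesis implies $F(G)\le2^{\rm poly}$.

Convexity gives $\varphi(t)\ge\varphi(2)(t-1)$ for $t\ge2$. Hence $G$ and any solution $B^*$ are bounded above by $KB^{(k)}$, with $K=2^{\rm poly}$. For a suitable $\theta=2^{-\rm poly}$, the matrix $(1-\theta)B^*+\theta G$ is within $\varepsilon/2$ of optimal. It therefore suffices to minimize over

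$$\{w:\ \tfrac12\theta G\le B(w)\le2KB^{(k)}\}.$$

This convex body has radius at most $2^{\rm poly}$, and contains balls of radius $2^{-\rm poly}$ about $G$ and about the mixture just described. Membership can be tested in polynomial time. The objective can also be evaluated in polynomial time, after extending $\varphi$ convexly by affine pieces outside a slightly larger range of eigenvalues. The ellipsoid method minimizes such a function over such a body to accuracy $2^{-\rm poly}$ in polynomial time [10, §4.3]. □

## 3. An arrowhead problem with two solutions

In this section and the next, $\varphi$ is not convex and $B^{(k)}=I$. An *arrowhead* matrix has indices $0,1,\dots,N$, with off-diagonal nonzeros only in row and column 0. We call index 0 the centre and the other indices the leaves.

**LEMMA 3.1.** *There are numbers $0<t_0<t_1$, with $\varphi'(t_0)\ne\varphi'(t_1)$ and $\chi(t_0)\ne\chi(t_1)$, that have the following property. For every $\omega>0$ there is an arrowhead instance of (1.3) with data*

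$$\hat\delta=(1,h,\dots,h)^T,\qquad\hat\gamma=(\hat\beta,hb,\dots,hb)^T,\qquad|\hat\beta-1|<\omega,\quad|b-1|<\omega,$$

*where $h>0$ and $b$ are rational and $\hat\beta$ is real, such that every solution $A$ satisfies*

$$|A_{00}-t_\sigma|<\omega,\qquad|\varphi'(A)_{00}-\varphi'(t_\sigma)|<\omega,\qquad|\chi(A)_{00}-\chi(t_\sigma)|<\omega \tag{3.1}$$

*for some $\sigma\in\{0,1\}$. Both values of $\sigma$ occur.*

*Proof.* We first study the scalar functions

$$f_{u,\nu}(t)=\varphi(t)+\frac{(t-u)^2}{2\nu},\qquad u\in\mathbb R,\ \nu>0,$$

and then imitate them by arrowhead problems. Minimizers are always global.

*Two scalar minimizers.* Choose $\nu_0$ so large that $\varphi(t)+t^2/(2\nu_0)$ is not convex. A standard argument shows that some $f_{u_0,\nu_0}$ has more than one minimizer. Otherwise the minimizer $t(u)$ would be continuous and nondecreasing in $u$, and the equation $u=t+\nu_0\varphi'(t)$ would force it to range over all of $(0,\infty)$. Then $\varphi(t)+t^2/(2\nu_0)$ would have a supporting line at every point, and would be convex.

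Let $t_0<t_1$ be the least and greatest minimizers of $f_{u_0,\nu_0}$. We have $u_0\ne1$, since $f_{1,\nu_0}$ is minimized only at 1. Stationarity then gives $t_\sigma\neq1$ and

$$\nu_0\varphi'(t_\sigma)=u_0-t_\sigma,\qquad\nu_0\chi(t_\sigma)=\frac{u_0-1}{t_\sigma-1}-1.$$

Thus $\varphi'$ and $\chi$ each take different values at $t_0$ and $t_1$.

*Removal of intermediate minimizers.* Choose open intervals $U_\sigma\ni t_\sigma$ with disjoint closures, on which each of $t$, $\varphi'(t)$ and $\chi(t)$ varies by less than $\omega/2$. Consider

$$f_{u_0,\nu_0}(t)+s(t-t_0)(t_1-t)+rt. \tag{3.2}$$

For all sufficiently small $s\ge0$ and $|r|$, its minimizers lie in $U_0\cup[t_0,t_1]\cup U_1$. If $s=0$, they are at most $t_0$ when $r>0$ and at least $t_1$ when $r<0$. Fix a small $r_0>0$. For all sufficiently small $s$, the minimizers then lie in $U_0$ when $r=r_0$ and in $U_1$ when $r=-r_0$. If $s>0$, no minimizer lies in $(t_0,t_1)$, because (3.2) is strictly above its chord there.

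Up to a constant, (3.2) is $f_{u,\nu}$ with $1/\nu=1/\nu_0-2s$ and $u$ an affine function of $r$. We thus obtain a rational $\nu>0$ and an interval $[u_-,u_+]$, of length less than $\omega$, such that the minimizers of $f_{u,\nu}$ lie

$$\text{in }U_0\cup U_1\text{ for }u\in[u_-,u_+],\qquad\text{in }U_0\text{ for }u=u_-,\qquad\text{in }U_1\text{ for }u=u_+. \tag{3.3}$$

*The arrowhead problem.* Fix a rational $\bar u\in[u_-,u_+]$. Take a small rational $h>0$ for which $N=\nu h^{-4}$ is an integer, and put

$$b=1-(\bar u-1)h^2/\nu,\qquad\hat\beta=1+u-\bar u,\qquad u\in[u_-,u_+].$$

Write $a_i=A_{ii}$ for $i\ge1$. The equation $A\hat\delta=\hat\gamma$ becomes

$$A_{0i}=h(b-a_i),\qquad A_{00}=u+h^2\sum_{i=1}^N(a_i-1). \tag{3.4}$$

The following estimates refer to $h\to0$ and are uniform in $u$.

Let $t$ minimize $f_{u,\nu}$ and take $a_i=1+(t-u)h^2/\nu$. Then $A_{00}=t$ and the border $(A_{0i})_{i\ge1}$ has norm $O(h)$, so $A>0$. By (2.1), deleting a border of norm $O(h)$ changes $\Phi$ by $O(h^2)$. Since $\sum\varphi(a_i)=(t-u)^2/(2\nu)+O(h^2)$, the optimal value is at most

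$$\min f_{u,\nu}+O(h^2). \tag{3.5}$$

Now let $A$ be a solution and put $t=A_{00}$. By (3.5), its spectrum lies in a compact interval $J\ni1$ that does not depend on $h$. On $J$ we have $\varphi(a)\ge c(a-1)^2$, and so $\|A-I\|_F=O(1)$. Since $N(b-1)^2=O(1)$, equation (3.4) shows that the border again has norm $O(h)$. Therefore

$$\Phi(A)=\varphi(t)+\sum\varphi(a_i)+O(h^2).$$

A minimizer of $\varphi(a)-z(a-1)$ on $J$ satisfies $|a-1|\le|z|/c$. Taylor expansion at 1 then gives

$$\varphi(a)\ge z(a-1)-\tfrac12z^2-O(|z|^3),\qquad a\in J.$$

Take $z=(t-u)h^2/\nu$, sum over the $a_i$, and use (3.4). The result is $\sum\varphi(a_i)\ge(t-u)^2/(2\nu)-O(h^2)$. Comparison with (3.5) yields

$$f_{u,\nu}(A_{00})\le\min f_{u,\nu}+O(h^2).$$

For small $h$, compactness shows that (3.3) also holds for the entries $A_{00}$ of all solutions. For $g=\varphi'$ or $g=\chi$ we have

$$|g(A)_{00}-g(t)|\le\max_J|g'|\;\|(A-tI)e_0\|=O(h).$$

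Hence $A_{00}\in U_\sigma$ implies (3.1) when $h$ is small. Fix such an $h$, with $|b-1|<\omega$.

Finally, consider for each $\sigma$ the set of $u$ for which some solution has $A_{00}\in U_\sigma$. Changing $u$ only translates the linear constraints along $e_0e_0^T$, so a limit of solutions is a solution, and both sets are closed. They are nonempty and cover $[u_-,u_+]$, so they have a common point. This value of $u$ gives the required instance. □

We call this instance a *switch*. A positive definite arrowhead matrix satisfying (3.1) is said to have *type* $\sigma$.

## 4. Hardness for every nonconvex measure

The reduction uses the following consequence of a theorem of Berman and Karpinski [2]. There is a constant $\rho>0$ such that it is NP-hard, given a 3-regular graph on $m$ vertices, to find a cut whose size is within $\rho m$ of the maximum.

**THEOREM 4.1.** *Let $\varphi$ be a measure function that is not convex, and let $0<\eta<1$. Unless $\mathrm P=\mathrm{NP}$, no algorithm finds an $\varepsilon$-solution of (1.3) in time polynomial in $n$ and $1/\varepsilon$, even on instances for which*

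(i) *the pattern is irreducible and has no fill-in;*

(ii) *$B^{(k)}=I$ and all components of $\delta$ are positive;*

(iii) *$\gamma=G\delta$ for a given symmetric matrix $G$ that has the pattern and satisfies $\|G-I\|_2\le\eta$;*

(iv) *all numerators and denominators in the data are bounded by a polynomial in $n$.*

Such data arise from a unit step on $f(x)=\frac12x^TGx-\delta^Tx$, starting from $x=0$ with $B^{(1)}=I$. No computability assumption on $\varphi$ is needed.

*Proof.* **Choice of the switch.** Put $y_\sigma=1/\chi(t_\sigma)$. By Lemma 3.1,

$$w=\frac1{4y_0}+\frac1{4y_1}-\frac1{y_0+y_1}>0,$$

and there are real numbers $\mu$ and $w_0$ such that $\mu\varphi'(t_\sigma)+3/(4y_\sigma)=w_0$ for both values of $\sigma$.

Let a 3-regular graph on $\{1,\dots,m\}$ be given, with maximum cut size $c^*$. For positive definite arrowhead matrices $A_1,\dots,A_m$ define $y(A_i)=1/\chi(A_i)_{00}$ and

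$$W(A_1,\dots,A_m)=\mu\sum_i\varphi'(A_i)_{00}+\sum_{\text{edges }ij}\frac1{y(A_i)+y(A_j)}.$$

Suppose that $A_i$ has type $\sigma_i$. If the quantities in (3.1) took exactly their nominal values, an edge $ij$ would contribute $1/(4y_{\sigma_i})+1/(4y_{\sigma_j})$, less $w$ when $\sigma_i\ne\sigma_j$. We can therefore fix a rational $\omega<\frac13\min(\eta,t_1-t_0)$, independent of the graph, so small that

$$|W-mw_0+w\operatorname{cut}(\sigma)|\le\tfrac14w\rho m. \tag{4.1}$$

Fix a switch for this $\omega$, and let $v$ be its optimal value. From now on, implied constants may depend on the switch but not on the graph. We assume that $m$ is large, since graphs of bounded size can be treated by enumeration.

Two facts about the switch are needed. Let $A>0$ be an arrowhead matrix with $A\hat\delta=\hat\gamma+\zeta e_0$. First, if $\Phi(A)\le v+1$ and $|\zeta|$ is small enough, then $A-\zeta e_0e_0^T$ is feasible for the switch. Taylor expansion gives

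$$\Phi(A)\ge v+\zeta\varphi'(A)_{00}-O(\zeta^2). \tag{4.2}$$

Second, there is a constant $\varepsilon_0>0$ such that

$$|\zeta|\le\varepsilon_0\ \text{ and }\ \Phi(A)\le v+\varepsilon_0\quad\Longrightarrow\quad A\text{ has a type}. \tag{4.3}$$

This follows from compactness of the level sets, because the inequalities (3.1) are strict.

**The instance.** Take one copy of the switch for each vertex of the graph, and one further variable for each edge. The edge variables form a dense block. The variable of an edge $e=ij$ is also coupled to the centres of switches $i$ and $j$. A matrix with this pattern has the form

$$B=\begin{bmatrix}A&E\\E^T&Z\end{bmatrix},\qquad A=\operatorname{diag}(A_1,\dots,A_m),$$

where column $e$ of $E$ has two entries $E_{ie}$ and $E_{je}$. The pattern is irreducible. Eliminating the leaves, then the centres, and then the edge variables creates no fill-in.

Put $\kappa=1/m$ and $\varepsilon=\kappa^2$. Let $\delta$ equal $\hat\delta$ on each switch and $\kappa^4$ on each edge variable. Let $G$ be the matrix with

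$$A_i=\operatorname{diag}(\beta,b,\dots,b),\qquad E_{ie}=\kappa/2,\qquad Z=I,$$

and put $\gamma=G\delta$. We form one instance for each multiple $\beta$ of $\kappa^3$ in $[1-2\omega,1+2\omega]$. There are $O(m^3)$ instances, and they all satisfy (i)–(iv). At least one has

$$|\beta-\hat\beta-\mu\kappa^2|\le\kappa^3, \tag{4.4}$$

and this is the instance that we analyse.

The equation $B\delta=\gamma$ is equivalent to

$$A_i\hat\delta=\hat\gamma+\zeta_ie_0,\qquad\zeta_i=\beta-\hat\beta+\tfrac32\kappa^5-\kappa^4\sum_{e\ni i}E_{ie}, \tag{4.5}$$

$$E_{ie}+E_{je}=\kappa-\kappa^4\sum_{e'}(Z-I)_{ee'}\qquad(e=ij). \tag{4.6}$$

In particular,

$$\zeta_i=\mu\kappa^2+O(\kappa^3)\qquad\text{if }|E_{ie}|\le m\text{ for all }e\ni i. \tag{4.7}$$

**An upper bound.** Take a maximum cut, and for each vertex a solution $A_i^*$ of the switch with the corresponding type. Set

$$Z=I,\qquad E_{ie}=\frac{\kappa\,y(A_i^*)}{y(A_i^*)+y(A_j^*)},\qquad A_i=A_i^*+\zeta_ie_0e_0^T,$$

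with $\zeta_i$ given by (4.5). The linear constraints hold. Since $\|E\|_2=O(\kappa)$, the spectrum of $B$ lies in a fixed compact subinterval of $(0,\infty)$. Also $\|E\|_F^2=O(\kappa)$. By (2.3) and (4.7),

$$\Phi(B)=mv+\kappa^2W(A_1^*,\dots,A_m^*)+O(\kappa^{3/2}).$$

It follows from (4.1) that every $\varepsilon$-solution $B$ satisfies

$$\Phi(B)\le mv+\kappa^2\left(mw_0-wc^*+\tfrac14w\rho m\right)+O(\kappa^{3/2})=mv+O(\kappa). \tag{4.8}$$

**A bound on the spectrum.** Let $B$ now be any $\varepsilon$-solution. Since $\varphi$ may grow very slowly, (4.8) does not by itself bound the eigenvalues of $B$ independently of $m$. Put $M=v+1$ and split $\varphi$ into

$$\varphi_{\rm lo}=\min(\varphi,M),\qquad\varphi_{\rm hi}=\varphi-\varphi_{\rm lo}.$$

Lemma 2.1 applies to both functions.

Call a vertex $i$ *bad* if $\Phi(A_i)\le M$ and $|E_{ie}|>m$ for some $e$. If $i$ is not bad, then either $\Phi(A_i)>M$, or (4.2) and (4.7) apply. In both cases

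$$\operatorname{trace}\varphi_{\rm lo}(A_i)\ge\min(M,\Phi(A_i))\ge v-O(\kappa^2). \tag{4.9}$$

Suppose that there are $r$ bad vertices. Choose at least $r/4$ of them that are pairwise nonadjacent. The corresponding rows $E_i$ of $E$ have disjoint supports and norms greater than $m$. Their diagonal entries $(A_i)_{00}$ are at most a constant $K_0$. The principal submatrix of $B$ on these centres and all the edge variables is positive definite, so

$$Z\ge\sum_{i\text{ chosen}}E_i^TE_i/(A_i)_{00}.$$

Thus $Z$ has at least $r/4$ eigenvalues exceeding $m^2/K_0$. Lemma 2.1 now gives

$$\Phi(B)\ge\operatorname{trace}\varphi_{\rm lo}(A)+\operatorname{trace}\varphi_{\rm hi}(Z)\ge(m-r)v-O(\kappa)+\tfrac r4\left(\varphi(m^2/K_0)-M\right).$$

For large $m$ the right-hand side is at least $mv+r-O(\kappa)$. By (4.8), $r=0$.

Hence (4.9) holds for every $i$, and comparison with (4.8) has two consequences. First, $\operatorname{trace}\varphi_{\rm hi}(B)=O(\kappa)$, so the spectrum of $B$ lies in the fixed compact interval $\{t:\varphi(t)\le M+1\}$. Second, $\Phi(A_i)\le v+O(\kappa)$ for each $i$. Since no vertex is bad, (4.7) holds for each $i$, and by (4.3) each $A_i$ has a type $\sigma_i$.

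**Recovery of the cut.** By (2.2), (4.8) and (4.9), the matrix $X=B-\operatorname{diag}(A,I)$ has $\|X\|_F^2=O(\kappa)$. Therefore (2.3) gives

$$\Phi(B)\ge\sum_i\Phi(A_i)+\sum_{e=ij}\left(\frac{E_{ie}^2}{y(A_i)}+\frac{E_{je}^2}{y(A_j)}\right)-O(\kappa^{3/2}).$$

By the Cauchy–Schwarz inequality, the term for $e$ is at least $(E_{ie}+E_{je})^2/(y(A_i)+y(A_j))$. By (4.6), $E_{ie}+E_{je}=\kappa+O(\kappa^3)$. Using (4.2) and (4.7) for the first sum, we obtain

$$\Phi(B)\ge mv+\kappa^2W(A_1,\dots,A_m)-O(\kappa^{3/2}).$$

Together with (4.1) and (4.8), this shows that

$$\operatorname{cut}(\sigma)\ge c^*-\tfrac12\rho m-O(\sqrt m)\ge c^*-\rho m.$$

The types can be read off by comparing the entries $(A_i)_{00}$ with a fixed rational number between $t_0+\omega$ and $t_1-\omega$. We apply this rule to an $\varepsilon$-solution of each of the $O(m^3)$ instances and keep the largest cut, so it is not necessary to know which instance satisfies (4.4). The reduction uses only finitely many rational constants depending on $\varphi$ and $\eta$, and runs in polynomial time. □

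**COROLLARY 4.1.** *Assume $\mathrm P\ne\mathrm{NP}$, and let $p$ and $\theta\in[0,1]$ be fixed rationals. The update problem can be solved in polynomial time, in the sense of Theorem 2.1,*

(a) *for the power measure $\varphi_p$ if and only if $p\ge1$;*

(b) *for the mixture $(1-\theta)\varphi_1+\theta\varphi_{-1}$ of the BFGS and DFP measures if and only if $\theta\le\frac12$.*

*The same thresholds apply when attention is restricted to patterns without fill-in.*

*Proof.* We have $t^2\varphi_p''(t)=((p-1)t^p+1)/p$ for $p\neq0$, and $t^2\varphi_0''(t)=1-\ln t$. For the mixture, $t^2\varphi''(t)=1-2\theta+2\theta/t$. These expressions are nonnegative on $(0,\infty)$ exactly in the stated ranges. Theorems 2.1 and 4.1 now apply. □

## 5. The tridiagonal DFP update

The patterns in §4 contain a large dense block. For the DFP measure, hardness persists for the tridiagonal pattern, provided that a general $B^{(k)}$ is allowed and high accuracy is required. Writing $H=B^{-1}$, the objective differs by a constant from

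$$D(B)=\operatorname{trace}(B^{(k)}H)+\ln\det B.$$

Take $\delta=(1,\dots,1)^T$. A positive definite tridiagonal matrix is described by its $LDL^T$ factors, which we write as

$$x^TBx=\sum_{j<n}d_j(x_j-r_jx_{j+1})^2+d_nx_n^2,\qquad d_j>0.$$

Put $r_n=0$, $C_j=\gamma_1+\dots+\gamma_j$ and $T_j=\sum_{l<j}d_l(1-r_l)^2$. Summing its first $j$ rows shows that $B\delta=\gamma$ is equivalent to

$$d_j(1-r_j)=C_j-T_j,\qquad j=1,\dots,n. \tag{5.1}$$

For a feasible matrix it follows that $0=T_1\le\dots\le T_n=C_n-d_n$, and that

$$r_j(C_j-T_j)=C_j-T_{j+1},\qquad d_j(T_{j+1}-T_j)=(C_j-T_j)^2\qquad(j<n). \tag{5.2}$$

We reduce from the NP-complete problem PARTITION [9]. Given positive integers $\alpha_1,\dots,\alpha_m$ with sum $\alpha$, this asks for signs $\sigma_i=\pm1$ such that $\sum\sigma_i\alpha_i=0$. Let $L\ge16$ be an absolute integer constant, to be chosen later, and put

$$a_i=\frac{\alpha_i}{L\alpha^2},\qquad a=\sum a_i=\frac1{L\alpha},\qquad\Lambda_i=\frac1{a_i}\ge16m,\qquad z_i=8i-4.$$

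Let $n=5m+1$ and $C_n=8m$. The first four columns of the following table, for $i=1,\dots,m$, define the other $C_j$ (and hence $\gamma$), together with weights $s_j$ and targets $\bar r_j$.

| $j$ | $C_j-z_i$ | $s_j$ | $\bar r_j$ | $T_j-z_i$ | $d_j$ | $r_j$ |
|---|---|---|---|---|---|---|
| $5i-4$ | $-4$ | $1$ | $1$ | $-4$ | $1$ | $1$ |
| $5i-3$ | $-2-\Lambda_i$ | $0$ | $0$ | $-4$ | $\dfrac{(\Lambda_i-2)^2}{2+\tau_i}$ | $\dfrac{\Lambda_i+\tau_i}{\Lambda_i-2}$ |
| $5i-2$ | $-1$ | $3/20$ | $-1$ | $-2+\tau_i$ | $(1-\tau_i)/2$ | $-1$ |
| $5i-1$ | $1$ | $3/20$ | $-1$ | $-\tau_i$ | $(1+\tau_i)/2$ | $-1$ |
| $5i$ | $2+\Lambda_i$ | $0$ | $0$ | $2+\tau_i$ | $\dfrac{(\Lambda_i-\tau_i)^2}{2-\tau_i}$ | $\dfrac{\Lambda_i-2}{\Lambda_i-\tau_i}$ |

The last three columns are *model values*, depending on $\tau\in(-1,1)^m$. Direct substitution shows that they agree with the definition of $T_j$, satisfy (5.1) for $j<n$, and give $T_n=8m$.

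For a small rational $\vartheta>0$, define the positive definite tridiagonal matrix $B^{(k)}$ by

$$x^TB^{(k)}x=\sum_{j<n}s_j(x_j-\bar r_jx_{j+1})^2+\vartheta(x_1^2+x_n^2)+\vartheta^2x^Tx.$$

The factorization of $B$ gives

$$H_{nn}=1/d_n,\qquad H_{jj}=1/d_j+r_j^2H_{j+1,j+1},\qquad H_{j,j+1}=r_jH_{j+1,j+1}, \tag{5.3}$$

and therefore

$$D(B)=\sum_{j<n}\Big(\ln d_j+\frac{s_j}{d_j}\Big)+\sum_{j<n}s_j(r_j-\bar r_j)^2H_{j+1,j+1}+\ln d_n+\vartheta(H_{11}+H_{nn})+\vartheta^2\operatorname{trace}H. \tag{5.4}$$

We shall see that $D(B)-\ln\vartheta$ is governed by

$$\sum_{j<n}\Big(\ln d_j+\frac{s_j}{d_j}\Big)+1+\ln\Big(1+\prod_{j<n}r_j^2\Big). \tag{5.5}$$

At the model values, (5.5) equals $D_0+\Psi(\tau)$, where

$$D_0=1+\ln2+\sum_i\big(1-\ln4+2\ln(\Lambda_i(\Lambda_i-2))\big),$$

$$\Psi(\tau)=\sum_iF(\tau_i)+\ln\frac{\prod_i(1-a_i\tau_i)^2+\prod_i(1+a_i\tau_i)^2}2,\qquad F(t)=\ln\frac{1-t^2}{4-t^2}+\frac3{5(1-t^2)}. \tag{5.6}$$

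Below, $K$ denotes a bound of the form $2^{P(\ell)}$, where $\ell$ is the length of the PARTITION instance and $P$ is a fixed polynomial. It may increase from one occurrence to the next, and it never depends on $\vartheta$.

**LEMMA 5.1.** *There is such a $K$ for which the following hold whenever $\vartheta\le1/K$.*

(a) *For each $\tau\in\{\pm\frac12\}^m$ there is a feasible $B$ with $D(B)\le\ln\vartheta+D_0+\Psi(\tau)+K\sqrt\vartheta$.*

(b) *Let $B$ be feasible and within 1 of optimal, and define $\tau_i=1-2d_{5i-2}$. Then $\tau\in(-1,1)^m$ and $D(B)\ge\ln\vartheta+D_0+\Psi(\tau)-K\sqrt\vartheta$.*

*Proof.* (a) Start from the model values and put $d_n=\vartheta(1+\prod_{j<n}r_j^2)$. Replace $T_n$ by $8m-d_n$, and recompute $d_{n-1}$ and $r_{n-1}$ from (5.2). This changes them by at most $K\vartheta$, and makes (5.1) hold for every $j$. The second sum in (5.4) vanishes. By (5.3), $H_{jj}$ differs from $d_n^{-1}\prod_{j\le l<n}r_l^2$ by at most $K$. Hence the last two terms of (5.4) add up to at most $1+K\vartheta$, which proves (a).

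(b) If $s_j=0$, then $C_j$ is at distance at least $8m$ from the interval $[0,8m]$, which contains every $T_l$. By (5.2), $d_j\ge1$ and $\frac12\le r_j\le2$. If $s_j>0$, then $\ln d_j+s_j/d_j\ge1+\ln s_j$. Also $\ln(d_n/\vartheta)+\vartheta/d_n\ge1$. All the remaining terms of $D(B)-\ln\vartheta$ in (5.4) are nonnegative.

By (a), $D(B)-\ln\vartheta\le\ln K$. Each of these terms is therefore at most $\ln K$, and so

$$K^{-1}\le d_j\le K\ \ (j<n),\qquad d_n\le K\vartheta,\qquad(r_j-\bar r_j)^2H_{j+1,j+1}\le K\ \ (s_j>0). \tag{5.7}$$

With this value of $K$, we claim that $H_{jj}\ge4^{j-n}/(K\vartheta)$. This holds for $j=n$. If it holds for $j+1$ and $s_j>0$, then (5.7) gives

$$|r_j-\bar r_j|\le2^nK\sqrt\vartheta\le\tfrac12$$

for sufficiently small $\vartheta$. Thus $|r_j|\ge\frac12$ whether or not $s_j=0$, and (5.3) proves the claim for $j$. After enlarging $K$, we have $|r_j-\bar r_j|\le K\sqrt\vartheta$ whenever $s_j>0$.

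We now compare $B$ with the model values, writing $\approx$ for equality to within $K\sqrt\vartheta$. At $j=5i-4$, equations (5.1) and (5.2) give $T_{5i-4}\approx T_{5i-3}\approx z_i-4$. Also $T_n\approx8m$. The same equations at $j=5i-2$ and $j=5i-1$ give, in turn,

$$T_{5i-2}\approx z_i-2+\tau_i,\qquad T_{5i-1}\approx z_i-\tau_i,\qquad d_{5i-1}\approx\tfrac12(1+\tau_i),\qquad T_{5i}\approx z_i+2+\tau_i.$$

The lower bounds in (5.7) now imply $|\tau_i|\le1-1/K$. At the indices with $s_j=0$, the gaps $T_{j+1}-T_j\approx2\pm\tau_i$ are bounded away from zero, so (5.2) shows that $d_j$ and $r_j$ are within $K\sqrt\vartheta$ of their model values. The only quantities not yet compared are the $d_{5i-4}$, and their model value 1 minimizes $\ln d+1/d$. Consequently (5.5) is at least $D_0+\Psi(\tau)-K\sqrt\vartheta$.

Finally, $H_{11}\ge d_n^{-1}\prod r_j^2$, and minimizing over $d_n$ gives

$$\ln d_n+\vartheta(H_{11}+H_{nn})\ge\ln\vartheta+1+\ln\Big(1+\prod r_j^2\Big).$$

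Hence $D(B)-\ln\vartheta$ is at least (5.5), which proves (b). □

**THEOREM 5.1.** *Unless $\mathrm P=\mathrm{NP}$, no algorithm finds an $\varepsilon$-solution of the sparse DFP problem in time polynomial in the length of the data and $\log(1/\varepsilon)$. This holds even when the pattern and $B^{(k)}$ are tridiagonal, $\delta=(1,\dots,1)^T$ and $\delta^T\gamma>0$.*

*Proof.* In terms of $y=1-t^2$ we have

$$\frac{dF}{dy}=\frac{3(4y-3)}{5y^2(3+y)}.$$

Thus $F$ has exactly two minimizers $t=\pm\frac12$, and both are nondegenerate. Since $F(t)\to\infty$ as $|t|\to1$, there is an absolute constant $c>0$ such that

$$F(t)\ge F(\tfrac12)+c(|t|-\tfrac12)^2,\qquad|t|<1.$$

The last term of $\Psi$ in (5.6) equals

$$\sum\ln(1-a_i^2\tau_i^2)+\ln\cosh\Big(2\sum\operatorname{artanh}(a_i\tau_i)\Big)=Q(\tau)+O(a^4),$$

where $Q(\tau)=2(\sum a_i\tau_i)^2-\sum a_i^2\tau_i^2$. Here and below the implied constants are absolute, and in particular do not depend on $L$. On $[-1,1]^m$ we have $\|\nabla Q\|_2\le6a^2$.

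Let $\sigma_i$ be the sign of $\tau_i$, chosen arbitrarily if $\tau_i=0$. Put $\Delta=\|\tau-\sigma/2\|_2$ and $V=mF(\frac12)-\frac14\sum a_i^2$. Then

$$\Psi(\tau)\ge V+\tfrac12\Big(\sum\sigma_ia_i\Big)^2+c\Delta^2-6a^2\Delta-O(a^4)\ge V+\tfrac12\Big(\sum\sigma_ia_i\Big)^2-O(a^4). \tag{5.8}$$

On the other hand, if $\sigma^*$ is a partition, then $\Psi(\sigma^*/2)=V+O(a^4)$.

Take $\varepsilon=a^4$, and choose $\vartheta$ of polynomial length so that Lemma 5.1 applies and $K\sqrt\vartheta\le a^4$. Suppose that a partition exists. Let $B$ be an $\varepsilon$-solution, and compute $\tau$ and $\sigma$ from its $LDL^T$ factors. Lemma 5.1 and (5.8) give $(\sum\sigma_ia_i)^2=O(a^4)$. However,

$$\Big(\sum\sigma_ia_i\Big)^2=L^2a^4\Big(\sum\sigma_i\alpha_i\Big)^2.$$

If $L$ is a sufficiently large constant, the integer $\sum\sigma_i\alpha_i$ must vanish. Testing whether it does so decides PARTITION. □

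## 6. Discussion

In the dense case, the BFGS and DFP variational problems are exchanged by inverting $B$ and swapping $\delta$ with $\gamma$. Sparsity destroys this symmetry. By Theorems 2.1 and 5.1, one problem is solvable in polynomial time and the other is NP-hard already for tridiagonal matrices. The obstacle met in [8] therefore belongs to the problem, and not to the way in which its optimality conditions were written. Corollary 4.1 adds that, within the power family, no move at all can be made from Fletcher's measure towards the DFP measure.

Every measure function is convex near 1, so one might expect the difficulty to disappear when $B^{(k)}$ is a good approximation to the Hessian. Condition (iii) of Theorem 4.1 shows that no fixed accuracy in the spectral norm is enough. The reason is visible in (3.4): the equation $B\delta=\gamma$ allows many small changes at the leaves to be exchanged for one large change at the centre, which reaches the region where $\varphi$ is not convex.

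These are worst-case results about global solutions. The switch has a size independent of the graph, but this size may be very large. Theorem 5.1 uses an ill-conditioned $B^{(k)}$ and a tolerance that may be exponentially small in the input length, so it does not establish strong NP-hardness. The following questions are left open.

- Which nonconvex measures, besides the DFP measure, are hard for tridiagonal matrices?
- What is the complexity of finding a local solution of (1.3)?
- Is there a similar classification for measures that are not sums over the eigenvalues?
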